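# Understanding Generalization via Region Counts Between Training Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, the number of decision regions between training points closely tracks a network's generalization gap. No bound that is uniform over classifiers can explain this, since a model can be correct on every training segment and wrong elsewhere. We show that the relation follows from having an implicit bias at all. Let a learner return the interpolant that minimizes an arbitrary complexity measure over an arbitrary model class. Suppose the classes are Gaussian and each is learned with accuracy bounded away from zero. Then the excess region count, measured on a grid along ellipses through same-class training triples, equals the generalization gap up to constant factors and an additive $O(\log N/N)$. The constants do not depend on the dimension, the architecture or the complexity measure. For bias-free networks and centered classes with error at most $1/5$, ordinary segments suffice. We also bound test error by region counts for Bayesian networks, maximum-margin networks and hinge-loss SGD, and for log-concave classes.

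## 1 Introduction

Overparameterized networks can fit almost any training set, so their success is usually attributed to an *implicit bias*: a preference for some interpolants over others. For nonlinear networks this preference is rarely known. It is therefore useful to have measures of generalization that can be read from the predictions alone.

Li et al. (2025), building on Somepalli et al. (2022), found a very accurate one. They count the connected regions of constant prediction on segments and simplices spanned by training points, and report correlations with the generalization gap of about $0.98$. Their theorem bounds this count by the inverse learning rate in a two-layer model. It leaves open why the count says anything about test error.

We answer this question without identifying the bias. A learner with a fixed preference has no reason to change its output when it receives an example that it already fits. It therefore cannot systematically remove its errors from the space between training points. Geometric inequalities then show that a fixed share of its errors must appear there.

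Our contributions are the following.

1. **A two-sided linear law** (Theorem 5.1). For every minimum-complexity interpolator on Gaussian classes, excess region count and test error are comparable, unless the error is close to one. This holds with high probability for a single trained model and has no capacity term. The bound on test error also covers Bayesian networks.
2. **A role for higher-dimensional counts** (Theorem 6.1). For maximum-margin solutions and hinge-loss SGD, counts in dimension $m$ bound the error down to $e^{-\Omega(m)}$, even if most new examples would change the solution.
3. **General classes and necessity** (Section 7). Slightly extended segments bound the error on every log-concave class, with a factor polynomial in the dimension. Counterexamples show why the main conditions are needed.

## 2 Related Works

**Region counts and generalization.** Besides the two studies above, Natekar and Sharma (2020) found empirically that accuracy on mixed training points predicts generalization. For one-dimensional inputs, a bound on the number of regions gives a VC bound (Safran et al., 2022). S. Liang et al. (2026) discuss why such bounds are often too weak in higher dimensions. Small Gaussian surface area makes a concept learnable by polynomial regression (Klivans et al., 2008; Pesenti et al., 2026), but does not control the error of a given interpolant. The bounds of T. Liang et al. (2025) for stable minima concern two layers and deteriorate with the intrinsic dimension. We know of no earlier theorem relating test error to decision-region counts between training points in high dimension.

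**Compression and stability.** The number of examples that determine a solution controls its risk (Vapnik and Chervonenkis, 1974; Bousquet et al., 2020). Campi and Garatti (2023) prove sharp two-sided results of this kind. For nonconvex models, finding those examples generally requires retraining, whereas region counts use one model's predictions. Our transfer lemma is a relative of the spatial Markov property of Poisson hulls (Last and Molchanov, 2022) and of the comparison of point processes through conditional intensities (Georgii and Küneth, 1997).

**Geometric tools.** Wei et al. (2021) assume an expansion property to turn input consistency into accuracy. We prove the expansion we need. We use the rotation-sensitivity method of Kindler et al. (2018) and the conductance argument of Lovász and Simonovits (1993), the latter for a move like that of Goodman and Weare (2010). The rotation of three copies in Lemma 5.4 also appears in quantum Gaussianity testing, where dimension-free guarantees are known (Briët et al., 2026; Iyer et al., 2026). We give a direct proof for indicator functions.

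## 3 Motivation

Most generalization bounds hold uniformly over all classifiers of small complexity. Region counts admit no such bound.

**Example 1 (Patching).** Let the inputs have a density on $\mathbb R^d$ with $d\ge3$. Take any classifier and overwrite it with the correct label on each plane through three training points of one class. Every such plane now has one region. The test error is unchanged, because the planes form a null set.

An explanation must therefore use the learner. The patching learner reacts to every new example, including those it already classifies correctly. Minimizing a fixed complexity measure rules this out, and that is the only property we use.

## 4 Preliminary

Training examples $z=(x,y)\in\mathbb R^d\times\{1,\dots,K\}$ are i.i.d. A learner outputs an object $h$, which determines a classifier $f_h$. We fix a class $y$ and condition on the training labels. Let $N$ be the number of training points in this class, $P$ its input law, and
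$$\varepsilon=P\{x:f_h(x)\ne y\}.$$
For an interpolating classifier, the generalization gap is the average of these errors over classes.

We write $\gamma$ for standard Gaussian measure and $c,C$ for positive absolute constants. For a confidence parameter $\delta\in(0,1)$, put $\Delta=\log(N/\delta)/N$. Classifiers and learners are Borel. Events defined by projection are universally measurable, which suffices below.

### 4.1 Definition of Region Counts

As in Li et al. (2025), the region count of $f$ on a set is the number of maximal path-connected subsets on which $f$ is constant. Define
$$\mathcal E(x_1,\dots,x_k)=\Big\{\sum_j\alpha_jx_j:\ \sum_j\alpha_j=1,\ \sum_j\alpha_j^2\le1\Big\}.$$
For two points this is the segment between them. For three points it is a filled ellipse circumscribing their triangle.

**Definition 4.1 (Region count).** $R_m$ is the region count of $f_h$ on $\mathcal E(x_1,\dots,x_{m+1})$, averaged over all tuples of distinct training examples of class $y$.

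In practice, regions are counted on a grid. Parametrize the segment and the boundary of the ellipse by $t\in[0,1]$:
$$x(t)=(1-t)x_0+tx_1,\qquad x(t)=\sum_{j=0}^2\alpha_j(2\pi t)\,x_j,\quad \alpha_j(\theta)=\tfrac13+\tfrac23\cos\big(\theta-\tfrac{2\pi j}3\big).$$

**Definition 4.2 (Grid count).** Fix $n\ge1$. Evaluate $f_h$ at the points spanning the curve and at $x((i+U)/n)$ for $0\le i<n$, with $U$ uniform on $[0,1]$. Count the runs of equal labels, cyclically on the ellipse, and average over $U$. Averaging over tuples as above gives $\tilde R_1$ for segments and $\tilde R_2$ for ellipses.

Let $\kappa$ be the Lebesgue measure of $\{t:f_h(x(t))\neq y\}$. Suppose all spanning points are classified as $y$. One wrong grid point forces a second run, and each wrong grid point adds at most two runs. Hence
$$\kappa\ \le\ (\text{grid count of the tuple})-1\ \le\ 2n\kappa. \tag{1}$$
The left inequality also holds for the exact count.

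### 4.2 Conservative Learners

Let $\mathcal A(S;\cdot)$ be the law of the output on a finite multiset $S$ of any size.

**Definition 4.3 (Conservative learner).** An *acceptance function* $u_h(z)\in[0,1]$ vanishes whenever $f_h$ misclassifies $z$. The learner is *conservative* with respect to it if, as measures,
$$\mathcal A(S+z;dh)\ \ge\ u_h(z)\,\mathcal A(S;dh)\qquad\text{for all }S,z. \tag{2}$$
We abbreviate $u(x)=u_h(x,y)$ and set
$$q=\int u\,dP,\qquad w=\inf\{u(x):f_h(x)=y\},$$
with $w=1$ if the set is empty. Note that $\varepsilon\le1-q$.

The following examples allow any architecture. When a rule is undefined, it returns a failure symbol with $u=0$.

**Example 2 (Any implicit bias).** Minimize $\Omega(h)+\sum_{z\in S}\ell(h,z)$, where $\Omega$ is arbitrary, $\ell\in[0,\infty]$, and ties are broken in a fixed order. An example with zero loss leaves the minimizer's objective unchanged and lowers no other value. So (2) holds with $u=\mathbf 1\{\ell=0,\ f_h(x)=y\}$.

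Taking $\ell=\infty$ on mistakes and $0$ otherwise gives *minimum-complexity interpolation*, for which
$$w=1,\qquad 1-q=\varepsilon.$$
Margin constraints and the hinge loss give global maximum-margin and weight-decay solutions. There $q$ is the probability of attaining the margin.

**Example 3 (Posterior sampling).** Let $\mathcal A(S;dh)\propto e^{-\sum_{z\in S}\ell(h,z)}\pi(dh)$ for any prior $\pi$ and any $\ell\ge0$. Adding an example cannot increase the normalizer, so (2) holds with $u=e^{-\ell}\mathbf 1\{f_h(x)=y\}$. Cross-entropy at inverse temperature $\beta$ gives $w\ge K^{-\beta}$. This covers Bayesian networks and Langevin dynamics at equilibrium. Drawing networks from $\pi$ until one interpolates gives $w=1$ and $1-q=\varepsilon$.

**Example 4 (SGD).** At each of finitely many steps, include each example independently with probability $p$. Let the update be any function of the past and of the summed per-example gradients. Let $h$ be the trajectory, and let $r_h(z)$ count the steps at which $z$ would have nonzero gradient. If a new example is not sampled at those steps, the trajectory is unchanged. So (2) holds with $u=(1-p)^{r_h(z)}\mathbf 1\{f_h(x)=y\}$. For the hinge loss, only steps where the margin is at most one contribute to $r_h(z)$.

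## 5 Region Counts Determine Generalization Gaps

**Theorem 5.1.** *Let the learner be conservative and let $N\ge6$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $P=\mathcal N(0,\Sigma)$ and $f_h(\lambda x)=f_h(x)$ for all $\lambda>0$, as for bias-free ReLU networks, then*
$$c\,w^2\varepsilon\,\mathbf 1\{\varepsilon\le1/5\}-C\Delta\ \le\ \tilde R_1-1\ \le\ Cn\,(1-q+\Delta).$$

*(b) If $P=\mathcal N(\mu,\Sigma)$ and the classifiers are arbitrary, then*
$$c\,w^3\varepsilon(1-\varepsilon)^9-C\Delta\ \le\ \tilde R_2-1\ \le\ Cn\,(1-q+\Delta).$$

*The lower bounds also hold for $R_1$ and $R_2$.*

In particular, for every minimum-complexity interpolator, whenever $\varepsilon\le0.99$,
$$\boxed{\ c\,\varepsilon-C\Delta\ \le\ \tilde R_2-1\ \le\ Cn\,(\varepsilon+\Delta).\ }$$
Averaging over classes gives the same law for the generalization gap. The mean and covariance need not be known, and $N$ may be much smaller than $d$. Part (a) concerns the segment statistic of Li et al., restricted to same-class pairs.

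The proofs are in Appendix A. The first step passes from training tuples to fresh tuples and needs no assumption on $P$.

**Lemma 5.2 (Transfer).** *Let the learner be conservative, let $\phi_h(x_1,\dots,x_k)\in[0,1]$, and let $N\ge2k$. Let $\hat\phi$ be the average of $\phi_h$ over ordered tuples of distinct class-$y$ training examples, and put*
$$V(\phi)=\int\phi_h(x_1,\dots,x_k)\prod_j u(x_j)\,dP^{\otimes k}.$$
*With probability at least $1-\delta$,*
$$\tfrac12V(\phi)-Ck^3\Delta\ \le\ \hat\phi\ \le\ 3V(\phi)+3k(1-q)+Ck^3\Delta.$$

The quantity $V$ sees only tuples of correctly classified points. We must therefore show that errors remain visible from such tuples, however the error set is shaped.

**Lemma 5.3 (Segments).** *Let $B$ be invariant under positive scaling, with $\gamma(B)=\varepsilon\le1/5$. For independent $X,X'\sim\gamma$ and uniform $t\in[0,1]$,*
$$\Pr\big(X,X'\notin B,\ (1-t)X+tX'\in B\big)\ge c\,\varepsilon.$$

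**Lemma 5.4 (Ellipses).** *Let $\gamma(A)=p$. For independent $X_0,X_1,X_2\sim\gamma$ and a uniform angle $\Theta$,*
$$\Pr\Big(X_0,X_1,X_2\in A,\ \sum_j\alpha_j(\Theta)X_j\notin A\Big)\ge c\,p^9(1-p).$$

## 6 Higher-Dimensional Counts Control Margin-Based Learners

A margin-based learner also reacts to correctly classified points of small margin, so $w$ may vanish. The probability of changing the solution, which compression bounds control, can then be far larger than the error. Higher-dimensional counts remove this obstacle.

**Theorem 6.1.** *For every $q_0>0$ there is $a=a(q_0)\in(0,1]$ with the following property. Let the learner be conservative, let $P$ be any Gaussian, and let $m\ge1$ and $N\ge2(m+1)$. With probability at least $1-\delta$, if $q\ge q_0$ then*
$$\varepsilon\ \le\ C\big(R_m-1+m^3\Delta\big)^{a}+2e^{-am}.$$

For a maximum-margin network, it suffices that one percent of the class attains the margin. The geometric input is that accepted points reach every set of measure $\varepsilon$ in dimension $O(\log(2/\varepsilon))$.

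**Lemma 6.2.** *For every $q_0>0$ there is $L\ge1$ with the following property in all dimensions. Let $u:\mathbb R^d\to[0,1]$ satisfy $\int u\,d\gamma\ge q_0$, and let $\gamma(B)=\varepsilon>0$. Then for some $k\le L\log(2/\varepsilon)$ and independent $X_j\sim\gamma$,*
$$\mathbb E\Big[\prod_{j=1}^k u(X_j)\ \mathbf 1\{\mathcal E(X_1,\dots,X_k)\cap B\ne\emptyset\}\Big]\ge(\varepsilon/2)^{L}.$$

The order of $k$ is optimal. If $k$ points have first coordinate in $[-1,1]$, their ellipsoid misses the set where that coordinate exceeds $\sqrt k$, which has measure $e^{-\Theta(k)}$.

## 7 Ablation Studies

**More distributions.** Let $R_1^+$ be defined like $R_1$, but on the slightly longer segments $\{(1-t)x+tx':-1/d\le t\le1\}$.

**Theorem 7.1.** *Let the learner be conservative, let $P$ have any log-concave density, and let $N\ge4$. With probability at least $1-\delta$, if $\varepsilon\le1/4$ then*
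$$w^2\varepsilon\ \le\ Cd^2\sqrt{\log(2d)}\,\big(R_1^+-1+\Delta\big).$$

**Simplices alone do not suffice.** Let $K=2$ and $P=\gamma$. Let $D$ be the centered ball of measure $0.9$, whose radius is at least $\sqrt d$. Predict $y$ exactly on the convex hull of $D$ and the class-$y$ training inputs. This learner is conservative with $w=1$, and every same-class simplex has one region.

A point $x\notin D$ lies outside the hull unless $\langle x,x_i\rangle\ge|x|^2$ for some $i$, which has probability at most $Ne^{-d/2}$. So $\varepsilon$ stays near $0.1$ until $N$ is exponential in $d$. Thus Theorem 5.1(a) needs scale invariance, and the other results need to look outside the simplex.

**Some weak learning is needed.** Predict $y$ exactly on the affine hull of the class-$y$ inputs, with $P=\gamma$ and $N\le d$. Again $w=1$ and all counts equal one, but $\varepsilon=1$. The lower bound in Theorem 5.1(b) must therefore vanish at $\varepsilon=1$.

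**The grid is needed for the upper bound.** Changing a classifier on hyperplanes can increase its exact counts arbitrarily without changing its error.

## 8 Conclusions and Future Directions

On Gaussian classes, region counts between training points measure the generalization gap of every minimum-complexity interpolator with nontrivial accuracy on each class. The argument never identifies the complexity being minimized. This offers a reason why the observed correlation persists across architectures.

The constants are not optimized, and comparability up to constants does not by itself give a correlation of $0.98$. We do not treat finite-time SGD with cross-entropy beyond the crude acceptance function of Example 4. It also remains to find the best dependence on $d$ in Theorem 7.1, and to determine which natural data satisfy an analogue of Lemma 5.4.

## Appendix A: Proof

### A.1 Proof of Lemma 5.2

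Fixing part of the training set preserves (2) as a property of the remaining part. We may therefore condition on all examples of other classes.

**An exponential inequality.** Let the learner receive $r\ge1$ i.i.d. points from $P$, and let $\psi_h(x)$ be bounded, with $\psi_h\le s$ for a constant $s$. We claim that
$$\mathbb E\exp\Big(\sum_{i=1}^r\psi_h(x_i)-r\int\big(ue^{\psi_h}+(1-u)e^s-1\big)dP\Big)\le e\sqrt r. \tag{3}$$

Put $g=s-\psi_h\ge0$. Run the learner on a Poisson process $\Xi$ of intensity $\lambda P$, and define
$$M_t(h,\Xi)=\exp\Big(-t\sum_{x\in\Xi}g(x)+\lambda\int u\,(1-e^{-tg})\,dP\Big)\le e^\lambda.$$
Mecke's formula states that $\mathbb E\sum_{x\in\Xi}H(x,\Xi)=\lambda\int\mathbb EH(x,\Xi+x)\,dP(x)$ for $H\ge0$. Together with (2), it gives
$$\begin{aligned}
\mathbb E\Big[M_t\sum_{x\in\Xi}g(x)\Big]
&=\lambda\int\mathbb E\int g(x)e^{-tg(x)}M_t(h,\Xi)\,\mathcal A(\Xi+x;dh)\,dP(x)\\
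&\ge\mathbb E\Big[M_t\,\lambda\int uge^{-tg}\,dP\Big].
\end{aligned}$$
Thus $\frac d{dt}\mathbb EM_t\le0$, and $\mathbb EM_1\le1$. Consequently
$$\mathbb E\big[M_1\,\big|\,|\Xi|=r\big]\le r!\,e^\lambda\lambda^{-r}.$$
Taking $\lambda=re^s$ and using $r!\le e\sqrt r(r/e)^r$ gives (3).

**One coordinate.** Let $\phi_h(x)\in[0,1]$, $t\in(0,1]$ and $\Lambda=\log(e\sqrt N/\delta')$, with $r\le N$. Apply (3) and Markov's inequality with $(\psi,s)=(-t\phi,0)$ and with $(\psi,s)=(t\phi,t)$. For $v\in[0,1]$ we have $1-e^{-tv}\ge t(1-t/2)v$ and $e^{tv}-1\le t(1+t)v$. So each of the following fails with probability at most $\delta'$:
$$\frac1r\sum_i\phi_h(x_i)\ge\Big(1-\frac t2\Big)\int u\phi_h\,dP-\frac{\Lambda}{tr}, \tag{4}$$
$$\frac1r\sum_i\phi_h(x_i)\le(1+t)\int(u\phi_h+1-u)\,dP+\frac{\Lambda}{tr}. \tag{5}$$

**All coordinates.** Take $t=1/k$ and $\delta'=\delta/(2kN^{k-1})$, so that $\Lambda\le Ck\log(N/\delta)$. Set $\phi^{(k)}=\phi$, and let $\phi^{(j-1)}=\int u\phi^{(j)}dP$, integrating the last variable.

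For each tuple of $j-1$ distinct indices, condition on those examples and apply (4) to the other $r\ge N/2$. Averaging over tuples gives
$$\hat\phi^{(j)}\ge\big(1-\tfrac1{2k}\big)\hat\phi^{(j-1)}-2k\Lambda/N.$$
Since $\phi^{(0)}=V(\phi)$, iteration proves the lower bound.

For the upper bound, use (5) and the recursion $\phi^{(j-1)}=\int(u\phi^{(j)}+1-u)\,dP$. It stays in $[0,1]$ and ends at $V(\phi)+1-q^k\le V(\phi)+k(1-q)$. Also $(1+1/k)^k\le3$. A union bound over the at most $2kN^{k-1}$ applications completes the proof. ∎

### A.2 Gaussian Tools

Let $a$ be a square-integrable function on a Gaussian space, and let $W_k$ be the squared norm of its Hermite component of degree $k$. For independent standard Gaussians $G,G'$, put
$$S_a(\theta)=\mathbb E\big(a(G)-a(G\cos\theta+G'\sin\theta)\big)^2=2\sum_kW_k(1-\cos^k\theta).$$
The map $a\mapsto\sqrt{S_a(\theta)}$ is a seminorm bounded by $2\|a\|_2$. If $a$ is an indicator, a union bound along the rotation gives
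$$S_a(j\theta)\le jS_a(\theta)\quad(j\in\mathbb N),\qquad S_a(\pi/2)=2\operatorname{Var}a. \tag{6}$$

Indicators also satisfy the tail bound of Kindler et al. (2018):
$$\tau_\ell^2:=\sum_{k>\ell}W_k\ \ge\ \frac{\operatorname{Var}a}{18\sqrt\ell}\qquad(\ell\ge1). \tag{7}$$
To verify it, take $j=\lceil2\sqrt\ell\rceil$ and $\theta=\pi/(2j)$. For $k\le\ell$ we have $1-\cos^k(\theta/3)\le k\theta^2/18\le(1-\cos^k\theta)/6$. Hence
$$S_a(\theta)/3\le S_a(\theta/3)\le S_a(\theta)/6+2\tau_\ell^2.$$
Now use $S_a(\theta)\ge2\operatorname{Var}a/j$ and $j\le3\sqrt\ell$.

Finally, let $T_\rho a(x)=\mathbb Ea(\rho x+\sqrt{1-\rho^2}\,G)$. Hypercontractivity (Nelson, 1973) gives
$$\langle\mathbf 1_B,T_\rho\mathbf 1_B\rangle\le\gamma(B)^{2/(1+\rho)}\qquad(0\le\rho\le1). \tag{8}$$

### A.3 Proof of Lemma 5.3

Put $Z_\theta=X\cos\theta+X'\sin\theta$. The angle $\arctan(t/(1-t))$ has density at least $1/2$ on $(0,\pi/2)$. By scale invariance, it suffices to bound from below
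$$V=\Pr(Z_0,Z_{\pi/2}\notin B,\ Z_\Theta\in B),$$
where $\Theta$ is uniform on $(0,\pi/2)$.

Let $b=b(X,X')$ be the fraction of angles in $[0,2\pi)$ with $Z_\theta\in B$, so that $\mathbb Eb=\varepsilon$. By rotation invariance, we may replace the angles $0,\pi/2,\Theta$ by $\beta-\Theta,\ \beta-\Theta+\pi/2,\ \beta$, with $\beta$ uniform and independent. Given $X,X',\beta$, the first two are uniform on disjoint quarter circles. The probability that either gives a point of $B$ is at most $4b$. With $g=\min(1,4b)$, we obtain
$$V\ge\mathbb E\,b(1-4b)_+=\tfrac14\mathbb E\,g(1-g).$$

Let $I=\mathbf 1\{g\ge1/2\}$. Since $|g-I|\le2g(1-g)$, we have $\|g-I\|_2^2\le\mathbb E|g-I|\le8V$. We may assume $V<\varepsilon/16$. From $\varepsilon\le\mathbb Eg\le4/5$ we get $\varepsilon/2\le\mathbb EI\le0.9$, so $\operatorname{Var}I\ge\varepsilon/20$. For $\theta_j=\pi2^{-j}$ with $j\ge1$, (6) then gives
$$S_I(\theta_j)\ge\varepsilon\theta_j/(5\pi).$$

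We now show that $b$ is too smooth for $g$ to be close to $I$. Let $W_k$ be the Hermite weights of $\mathbf 1_B$. The weights of $b$ are $W_k\cdot\frac1{2\pi}\int_0^{2\pi}\cos^k\theta\,d\theta\le CW_k/\sqrt k$ for $k\ge1$. Therefore
$$\sum_{j\ge1}\frac{S_b(\theta_j)}{\theta_j}\le C\sum_{k\ge1}W_k\sum_{j\ge1}\min\Big(\sqrt k\,\theta_j,\frac1{\sqrt k\,\theta_j}\Big)\le C\varepsilon.$$
For each $J$, some $j\le J$ thus satisfies $S_b(\theta_j)\le C\varepsilon\theta_j/J$. Since $S_g\le16S_b$, the seminorm property gives
$$\sqrt{\varepsilon\theta_j/(5\pi)}\le4\sqrt{C\varepsilon\theta_j/J}+2\sqrt{8V}.$$
Taking $J$ to be a large absolute constant yields $V\ge c\varepsilon$. ∎

### A.4 Proof of Lemma 5.4

Assume $0<p<1$, and call the probability in the lemma $V$. The points $Z_\theta=\sum_j\alpha_j(\theta)X_j$ form a stationary process of standard Gaussians, with correlation
$$r(\theta)=\tfrac13+\tfrac23\cos\theta$$
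and with $Z_{2\pi j/3}=X_j$. The maps $(X_j)_j\mapsto(Z_{\theta+2\pi j/3})_j$ form a group of orthogonal maps of $\mathbb R^{3d}$. Averaging a function over this group is an orthogonal projection $Q$ that preserves Hermite degree.

Let $a=\mathbf 1_A$, $F=a(X_0)a(X_1)a(X_2)$ and $\omega=\|F-QF\|_2$. Then $\omega^2$ is the probability that the original triple lies in $A^3$ and a uniformly rotated triple does not. A union bound gives $\omega^2\le3V$.

Let $a_{>\ell}$ be the part of $a$ of degree above $\ell$, with norm $\tau_\ell$, and let $H=a_{>\ell}(X_0)$. For $\ell\ge1$ we have three facts.

- By independence, $\langle F,H\rangle=p^2\tau_\ell^2$.
- Since $|r(\theta)|\le e^{-c\theta^2}$ on $[-\pi,\pi]$, we have $\|QH\|_2^2=\sum_{k>\ell}W_k\frac1{2\pi}\int r^k\le C\ell^{-1/2}\tau_\ell^2$.
- If three degrees sum to more than $\ell$, one of them exceeds $\ell/3$. Hence $\|F_{>\ell}\|_2^2\le3p^2\tau_{\ell/3}^2$.

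The function $QH$ contains only degrees above $\ell$, so
$$\langle F,H\rangle=\langle F-QF,H\rangle+\langle F_{>\ell},QH\rangle.$$
Cauchy–Schwarz now gives, for an absolute constant $C_1$,
$$\tau_\ell\le\omega p^{-2}+C_1p^{-1}\ell^{-1/4}\tau_{\ell/3}.$$

Take $\ell=Dp^{-8}$ with $D\ge3\max(1,C_1^4)$. Apply this inequality at $\ell$ and at $\ell/3$, and use $\tau_{\ell/9}\le\tau_0=\sqrt{p(1-p)}$. The result is
$$\tau_\ell\le2\omega p^{-2}+CD^{-1/2}p^2\tau_0.$$
On the other hand, (7) gives $\tau_\ell\ge cD^{-1/4}p^2\tau_0$. For a large absolute $D$, these force $\omega\ge cp^4\tau_0$. Hence $V\ge cp^9(1-p)$. ∎

### A.5 Proof of Theorem 5.1

Affine combinations commute with $g\mapsto\mu+\Sigma^{1/2}g$. We may therefore evaluate all population quantities under $\gamma$, after pulling back the error set. In case (a), the pulled-back set is invariant under positive scaling. Let $k=2$ in case (a) and $k=3$ in case (b).

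For the lower bounds, take $\phi=\kappa\prod_j\mathbf 1\{f_h(x_j)=y\}$. By (1), $\hat\phi$ is at most the average count minus one, for both the grid count and the exact count. Since $u\ge w\mathbf 1\{f_h=y\}$, Lemma 5.3 gives $V(\phi)\ge cw^2\varepsilon$ in case (a) when $\varepsilon\le1/5$. Lemma 5.4 gives $V(\phi)\ge cw^3\varepsilon(1-\varepsilon)^9$ in case (b). Lemma 5.2 finishes both bounds.

For the upper bounds, take $\phi=(\text{grid count}-1)/(n+2)\in[0,1]$. For a fresh tuple, each $x(t)$ has law $P$, up to a positive scalar in case (a). Thus $\mathbb E\kappa=\varepsilon$. Since $u$ vanishes on errors, (1) gives $V(\phi)\le2\varepsilon\le2(1-q)$. Apply Lemma 5.2 again, using $\delta/2$ in each application. ∎

### A.6 Proof of Lemma 6.2

We use one composition rule. If $Y_i$ lies in the ellipsoid of the $i$-th of several disjoint blocks of points, then $\mathcal E(Y_1,Y_2,\dots)$ lies in the ellipsoid of their union. Indeed, the composed coefficients sum to one and their squares sum to at most one. Put $\xi=1/3200$.

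**Step 1: reaching most of the space.** Call $M$ *$(k,\lambda)$-reachable* if there is a possibly randomized choice of $Y\in\mathcal E(X_1,\dots,X_k)$ such that
$$\mathbb E\Big[\prod_ju(X_j)\,\mathbf 1\{Y\in D\}\Big]\ge\lambda\,\gamma(D\cap M)\qquad\text{for all Borel }D.$$
The set $\{u\ge q_0/2\}$ has measure at least $q_0/2$ and is $(1,q_0/2)$-reachable.

Suppose $M$ is $(k,\lambda)$-reachable and $q_0/2\le\gamma(M)<1-\xi$. In the notation of A.4, the measure
$$D\mapsto\Pr(X_0,X_1,X_2\in M,\ Z_\Theta\in D)$$
has a density $v\le1$ with respect to $\gamma$. Lemma 5.4 gives $\int_{M^c}v\,d\gamma\ge s:=c(q_0/2)^9\xi$. So $M'=\{v\ge s/2\}\setminus M$ has measure at least $s/2$.

Take three independent blocks, with outputs $Y_0,Y_1,Y_2$. Return $Y_0$ with probability $1/2$, and $\sum_j\alpha_j(\Theta)Y_j$ otherwise. This shows that $M\cup M'$ is $\big(3k,\ \lambda^3\min(q_0^2/8,s/4)\big)$-reachable.

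After at most $2/s$ rounds, we obtain a $(k_0,\lambda_0)$-reachable set $M$ with $\gamma(M)\ge1-\xi$. Both $k_0$ and $1/\lambda_0$ are bounded in terms of $q_0$ alone.

**Step 2: reaching $B$.** Let $Y_0,Y_1,\dots$ be i.i.d. from $\gamma$ conditioned on $M$. Each is within $\xi$ of $\gamma$ in total variation. We grow sets $B_i$, starting from $B_0=B$.

If $\beta=\gamma(B_i)>1/2$, set $B_{i+1}=B_i$. Otherwise call the step *active*, and put
$$\ell=\log(1/\beta),\qquad\rho=1-\frac1{2\ell}\in(0,1),\qquad\sigma^2=1-\rho^2\le\frac1\ell.$$
Choose $b,b'$ with $b+b'=1-\rho$ and $b^2+b'^2=\sigma^2$, which is possible because $(1-\rho)^2\le2\sigma^2$. Define
$$B_{i+1}=B_i\cup\{z:\rho z+bY_{2i+1}+b'Y_{2i+2}\in B_i\}.$$
By induction and the composition rule, $\mathcal E(z,Y_1,\dots,Y_{2i})$ meets $B$ for every $z\in B_i$.

The measure gained in an active step is $g(W)$, where
$$W=\frac{bY_{2i+1}+b'Y_{2i+2}}\sigma,\qquad g(x)=\gamma\{z\notin B_i:\rho z+\sigma x\in B_i\}.$$
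By (8),
$$\int g\,d\gamma\ge\beta-\beta^{2/(1+\rho)}\ge(1-e^{-1/4})\beta\ge\beta/5.$$
Since $g\le T_\sigma\mathbf 1_{B_i}$, (8) also gives
$$\int g^2d\gamma\le\beta^{2/(1+\sigma^2)}\le e^2\beta^2.$$
The Paley–Zygmund inequality yields $\gamma\{g\ge\beta/10\}\ge1/800$. Given the past, $W$ is within $2\xi$ of $\gamma$. So each active step multiplies the measure by at least $1.1$ with conditional probability at least $1/1600$.

There can be at most $11\log(1/\varepsilon)$ such successes. The expected number of active steps is therefore at most $17600\log(1/\varepsilon)$. For $T=\lceil35200\log(2/\varepsilon)\rceil$, Markov's inequality gives $\gamma(B_T)>1/2$ with probability at least $1/2$. As $Y_0$ is independent of $B_T$,
$$\Pr\big(\mathcal E(Y_0,\dots,Y_{2T})\cap B\ne\emptyset\big)\ge\tfrac12\big(\tfrac12-\xi\big)\ge\tfrac15.$$

**Step 3: composing.** Use $2T+1$ independent blocks from Step 1. The weighted law of each output dominates $\lambda_0/2$ times the law of $Y_0$. With $k=(2T+1)k_0$, the expectation in the lemma is at least $(\lambda_0/2)^{2T+1}/5$. Both claims follow for $L$ large in terms of $q_0$. ∎

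### A.7 Proof of Theorem 6.1

Reduce to $\gamma$ as in A.5. For $k\le m+1$, let $\phi_k$ indicate that $f_h$ is not constant on $\mathcal E(x_1,\dots,x_k)$. Ellipsoids grow when points are added, so $\hat\phi_k\le R_m-1$. Lemma 5.2 and a union bound give
$$V(\phi_k)\le2(R_m-1)+Cm^3\Delta\qquad\text{for all }k\le m+1.$$

Suppose $q\ge q_0$ and $\varepsilon>0$. Take $k$ from Lemma 6.2, with $B$ the error set. If $k>m+1$, then $\varepsilon\le2e^{-m/L}$. Otherwise, accepted points are classified as $y$, so meeting $B$ forces $\phi_k=1$. This gives $(\varepsilon/2)^L\le V(\phi_k)$. The theorem follows with $a=1/L$. ∎

### A.8 Proof of Theorem 7.1

Let $A=\{f_h=y\}$. For independent $X,X'\sim P$, let $V$ be the probability that $X,X'\in A$ and their extended segment leaves $A$. Apply Lemma 5.2 to the indicator of this event. It then suffices to prove
$$V\ge c\,\varepsilon\big/\big(d^2\sqrt{\log(2d)}\big).$$

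By affine invariance, assume $P$ is isotropic, with density $p$ and $p_*=\sup p$. We use three published facts.

1. $\mathbb E\log(p_*/p(X))\le d$ (Bobkov and Madiman, 2011).
2. The marginal in any unit direction has density at most $1$ and is positive with probability at least $1/e$ (Lovász and Vempala, 2007).
3. If $S_1,S_2$ are at distance at least $r$, the remaining set has measure at least $cr\min(P(S_1),P(S_2))/\sqrt{\log(2d)}$. This is the integrated form of the isoperimetric inequality of Klartag (2023).

The set $D=\{p\ge e^{-20d}p_*\}$ is convex, and $P(D)\ge0.95$ by Fact 1 and Markov's inequality. It contains the centered ball of radius $1/4$. Otherwise, by Fact 2, it would miss a halfspace of measure at least $1/e-1/4>0.05$.

For $v\in D$ and $0<s\le1/2$, log-concavity gives $p((1-s)x+sv)\ge e^{-20ds}p(x)$. Since $(1-s)^{-d}\le e^{2ds}$,
$$\operatorname{law}\big((1-s)X+sv\big)\le e^{22ds}P. \tag{9}$$
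In particular, this law is within $22ds$ of $P$ in total variation. Take $s=1/(440d)$, compare any $|v|\le1/4$ with $v=0$, and rescale. We obtain
$$d_{TV}(X+v',X)\le0.1\qquad\text{for }|v'|\le1/(1760d). \tag{10}$$

Put $t=1/(d+1)$ and $A'=A\cap D$, so that $P(A')\ge0.7$. Define
$$J(x)=\Pr\big(X'\in A',\ \mathbf 1_A((1-t)x+tX')\ne\mathbf 1_A(x)\big),$$
and let $S_1=A\cap\{J<0.1\}$ and $S_2=A^c\cap\{J<0.1\}$.

The point $(1-t)x+tX'$ lies in $A$ with probability above $0.6$ when $x\in S_1$, and below $0.4$ when $x\in S_2$. Since $(1-t)/t=d$, (10) shows that $S_1$ and $S_2$ are at distance at least $1/(1760d^2)$. Let $S_3=\{J\ge0.1\}$. Both $P(S_1)$ and $P(S_2)$ are at least $\varepsilon-P(S_3)$, so Fact 3 gives
$$\mathbb EJ(X)\ge0.1\,P(S_3)\ge c\,\varepsilon\big/\big(d^2\sqrt{\log(2d)}\big).$$

Finally, with $Z=(1-t)X+tX'$,
$$\mathbb EJ(X)=\Pr(X'\in A',X\in A,Z\notin A)+\Pr(X'\in A',X\notin A,Z\in A).$$
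The first term is at most $V$. In the second, $X=(1+1/d)Z-X'/d$ lies on the extended segment of $(Z,X')$. By (9), the law of $Z$ given $X'\in D$ is at most $e^{22}P$ for each value of $X'$, so this term is at most $e^{22}V$. Hence $V\ge\mathbb EJ(X)/(1+e^{22})$, as required. ∎
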